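\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Weak input-to-state stability: Lyapunov characterizations and their transfinite length}
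\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
We prove Lyapunov characterizations of weak and of strong input-to-state stability for systems on separable Banach spaces with $L^p$-inputs and Lipschitz flow. For given bounds on the initial state and the input, strong input-to-state stability is certified by one locally Lipschitz function, and weak input-to-state stability by a countable well-ordered family of such functions. In the weak case, the converse theorem requires a shadowing property. This requirement is automatically met by semilinear systems that are governed by a group or are fully actuated, by bilinear systems, and by non-expansive systems. Counterexamples show that it cannot be dropped in general, that for $p>1$ no countable ordinal bounds the length of the families even for bilinear systems, and that the small-gain theorem fails for strong input-to-state stability with $L^\infty$-inputs.
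\end{abstract}

\section{Introduction}

This paper is about Lyapunov functions for weakly input-to-state stable systems. We consider dynamical systems $\Sys=(X,\U,\phi)$ with a separable Banach space $X$ of states and with inputs in $\U=L^p([0,\infty),U)$, where $\phi(t,x,u)$ is the state reached at time $t$ from the initial state $x$ under the input $u$. Following Schmid~\cite{Sc19}, one calls $\Sys$ weakly input-to-state stable if there are comparison functions $\ul\sigma,\ul\gamma,\ol\gamma$ such that all trajectories satisfy
\begin{gather}
\norm{\phi(t,x,u)}\le\ul\sigma(\norm{x})+\ul\gamma(\norm{u}_p)\qquad(t\ge0), \label{eq:UGS}\\
\limsup_{t\to\infty}\norm{\phi(t,x,u)}\le\ol\gamma(\norm{u}_p). \label{eq:AG}
\end{gather}
Strong input-to-state stability requires~\eqref{eq:AG} to be uniform in $u$. Uniform input-to-state stability, which is the classical notion, requires in addition uniformity on bounded sets of initial states.
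\smallskip

In finite dimensions, two theorems of Sontag and Wang say that the three notions coincide for locally Lipschitz differential equations~\cite{SoWa96} and that they are equivalent to the existence of a Lyapunov function~\cite{SoWa95}. In infinite dimensions the notions differ~\cite{MiWi18a},~\cite{Sc19}, and it is the weak one that has been established for broad classes of nonlinearly damped systems~\cite{ScZw21}. Lyapunov theory, on the other hand, has been developed for the uniform notion: see~\cite{MiWi18b} for semilinear systems, \cite{JMPW20} for non-coercive Lyapunov functions, and \cite{BaMi26} for a recent converse theorem for abstract systems. We know of no Lyapunov characterization of the other two notions. In the weak case there is an evident obstacle. A function that decays at a definite rate outside a ball, whatever the input, bounds the time needed to reach that ball uniformly in the input. This uniformity is just what a weakly input-to-state stable system may lack.
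\smallskip

We overcome this obstacle by using a well-ordered family $(V_\alpha)_{\alpha<\lambda}$ of locally Lipschitz functions, which we call a Lyapunov atlas. Each $V_\alpha$ is finite on an open patch, and it has to decay at unit rate only where no earlier function is finite. One atlas is required for each pair of bounds on the initial state and the input. For systems with Lipschitz flow, our main theorem gives the equivalences
\begin{align*}
\text{uniform input-to-state stability}&\iff\text{bounded atlases of length one},\\
\text{strong input-to-state stability}&\iff\text{atlases of length one},\\
\text{weak input-to-state stability}&\iff\text{atlases of countable length},
\end{align*}
the last one under a shadowing assumption. No compactness is assumed, and the atlases certify~\eqref{eq:UGS} as well as~\eqref{eq:AG}. The first equivalence is a variant of the known converse theorems and is included for comparison.
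\smallskip

The paper is organized as follows. Section~\ref{sect:2} contains the definitions. We also show there that, in the presence of~\eqref{eq:UGS}, both of our assumptions hold for semilinear systems governed by a group (as in wave, beam and Schr\"odinger equations), for fully actuated semilinear systems, and for bilinear and non-expansive systems. In Section~\ref{sect:3} we prove the main theorem. For differential equations in Hilbert space that are Lipschitz on bounded sets and have $L^\infty$-inputs, we show moreover that the patches can be taken to be balls. This gives a criterion in terms of the vector field alone. In Section~\ref{sect:4} we show that the theorem is sharp in two respects: for $p>1$ no countable ordinal bounds the length of the atlases, and the shadowing assumption cannot be omitted. As a by-product, weak and strong input-to-state stability differ for semilinear systems, which was left open in~\cite{Sc19}. In Section~\ref{sect:5} we show that lengths greater than one already arise in cascades of strongly input-to-state stable systems with $L^\infty$-inputs. This answers in the negative the problem of a small-gain theorem for strong input-to-state stability, posed in Remark~6.8 of~\cite{Mi21}.
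\smallskip

Several of our ingredients have a history. Ordered patches appear in feedback stabilization~\cite{AnBr99},~\cite{GPT09}, where the families are locally finite. Ordinals and well-founded trees are classical tools in the termination theory of nondeterministic programs~\cite{ApPl86}. Our functions $V_\alpha$ come from discounted value functions, in the spirit of Zubov's method~\cite{CGW01}. The backward correction of approximate trajectories in Proposition~\ref{prop:shadow}(a) goes back to~\cite{SoWa96} and~\cite{ISW03}, and the proof of Theorem~\ref{thm:balls} uses proximal aiming~\cite{CLSW98}.
\smallskip

Throughout, $\R_0^+:=[0,\infty)$, and $\K$ is the set of continuous, strictly increasing functions from $\R_0^+$ to itself that vanish at $0$. All spaces are real, $\norm{\cdot}_p$ is the $L^p$-norm, and $e_n$ is the $n$th unit vector of $\ell^2=\ell^2(\N)$. The letters $\alpha,\beta,\lambda,\mu$ denote ordinals, and $\omega$ is the first infinite ordinal.

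\section{Setting and definitions}\label{sect:2}

\subsection{Systems and stability concepts}

Let $X\ne\{0\}$ be a separable Banach space, $U$ a Banach space, $p\in[1,\infty]$ and $\U:=L^p(\R_0^+,U)$. We use the framework of~\cite{MiWi18a} and~\cite{Sc19}.

\begin{df}
A \emph{system} $\Sys=(X,\U,\phi)$ is given by a map $\phi:\R_0^+\times X\times\U\to X$ such that $\phi(t,x,u)$ is continuous in $t$, depends on $u$ only through $u|_{[0,t]}$, and satisfies
\begin{align*}
\phi(0,x,u)=x\qquad\text{and}\qquad\phi(t+s,x,u)=\phi\big(t,\phi(s,x,u),u(\cdot+s)\big).
\end{align*}
\end{df}

\begin{df}
A system is \emph{uniformly globally stable} iff~\eqref{eq:UGS} holds for some $\ul\sigma,\ul\gamma\in\K$ and all $(x,u)\in X\times\U$. Such a system is \emph{weakly input-to-state stable} iff there is a $\ol\gamma\in\K$ such that for all $\eps>0$ and $(x,u)\in X\times\U$ one can find a time $\ol\tau$ with
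\begin{align}\label{eq:AG-eps}
\norm{\phi(t,x,u)}\le\eps+\ol\gamma(\norm{u}_p)\qquad(t\ge\ol\tau).
\end{align}
It is \emph{strongly} input-to-state stable iff, for some $\ol\gamma$, the time $\ol\tau$ can be chosen to depend only on $\eps$ and $x$. It is \emph{uniformly} input-to-state stable iff, for some $\ol\gamma$, this time can be chosen to depend only on $\eps$ and a bound on $\norm{x}$.
\end{df}

We call $\Sys$ \emph{semilinear} iff its trajectories are the mild solutions of
\begin{align*}
x'=Ax+f(x,u(t))+Bu(t),
\end{align*}
where $A$ generates a strongly continuous semigroup, $B$ is a possibly unbounded admissible control operator, and $f:X\times U\to X$ is continuous. We require that for every $b>0$ there is an $L_b$ with
\begin{align}\label{eq:f-Lip}
\norm{f(x,w)-f(\tilde x,w)}\le L_b(1+\norm{w})\norm{x-\tilde x}\qquad(\norm{x},\norm{\tilde x}\le b,\ w\in U).
\end{align}
If $p=\infty$, this is required only for $\norm{w}\le b$.

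\subsection{Lipschitz flows and shadowing}

\begin{df}
$\Sys$ has a \emph{Lipschitz flow} iff for every $b>0$ there is a $C\ge1$ such that
\begin{align}\label{eq:Lip}
\norm{\phi(t,x,u)-\phi(t,\tilde x,u)}\le C\norm{x-\tilde x}\qquad(\norm{x},\norm{\tilde x},\norm{u}_p\le b)
\end{align}
for all $t\in[0,2]$.
\end{df}

If $\Sys$ is also uniformly globally stable, then~\eqref{eq:Lip} can be iterated. So for every $b>0$ there is an $L\ge1$ with
\begin{align}\label{eq:Lip-exp}
\norm{\phi(t,x,u)-\phi(t,\tilde x,u)}\le L\e^{Lt}\norm{x-\tilde x}\qquad(t\ge0\text{ and }\norm{x},\norm{\tilde x},\norm{u}_p\le b).
\end{align}

\begin{df}
Let $b>0$ and let $\delta=(\delta_k)_{k\in\N_0}$ be a sequence of positive numbers. A \emph{$(b,\delta)$-chain} consists of an input $u$ with $\norm{u}_p\le b$, states $x_k$ with $\norm{x_k}\le b$, and times $t_k$ with $t_0=0$ and $t_{k+1}-t_k\in[1,2]$, such that the jumps $\Delta_k:=x_{k+1}-y(t_{k+1}-)$ of
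\begin{align*}
y(t):=\phi(t-t_k,x_k,u(\cdot+t_k))\qquad(t\in[t_k,t_{k+1}),\ k\in\N_0)
\end{align*}
satisfy $\norm{\Delta_k}\le\delta_k$. We say that $\Sys$ has the \emph{shadowing property} iff for all $b,\eps>0$ there is a sequence $\delta$ such that for every $(b,\delta)$-chain one can find $(x,v)\in X\times\U$ with
\begin{align*}
\norm{v-u}_p\le\eps\qquad\text{and}\qquad\norm{\phi(t,x,v)-y(t)}\le\eps\qquad(t\ge0).
\end{align*}
\end{df}

Since the $\delta_k$ may decay as fast as we like, this is far weaker than shadowing in the sense of hyperbolic dynamics.

\begin{prop}\label{prop:shadow}
A uniformly globally stable system has a Lipschitz flow and the shadowing property in each of the following cases:
\begin{itemize}
\item[(a)] it is semilinear and $A$ generates a group;
\item[(b)] the maps $\phi(t,\cdot,u)$ are all affine or all non-expansive;
\item[(c)] it is semilinear and fully actuated, that is, of the form $x'=Ax+f(x)+u(t)$ with $U=X$.
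\end{itemize}
\end{prop}

Case (b) includes linear and bilinear systems, as well as contraction semigroups with monotone damping and additive inputs.

\begin{proof}
In the cases (a) and (c), the Lipschitz property follows from~\eqref{eq:UGS}, \eqref{eq:f-Lip} and Gronwall's lemma, because $\int_0^2\norm{u(s)}\d s\le2\norm{u}_p$. Fix now $b>0$ and $\eps\in(0,1]$.
\smallskip

(a) We first find a $C\ge1$ with the following property:
\begin{itemize}
\item[$(*)$] if $x(\cdot)$ is a trajectory with $\norm{x(0)}\le b+1$ and $\norm{u}_p\le b$, and if $t\le2$ and $\norm{\Delta}<1/C$, then there is a trajectory $\tilde x(\cdot)$ for the same input with $\tilde x(t)=x(t)+\Delta$ and $\norm{\tilde x-x}\le C\norm{\Delta}$ on $[0,t]$.
\end{itemize}
Since $A$ generates a group, we can solve
\begin{align*}
\zeta'=A\zeta+f(x(s)+\zeta,u(s))-f(x(s),u(s)),\qquad\zeta(t)=\Delta
\end{align*}
backwards in time. As long as $\norm{\zeta}\le1$, Gronwall's lemma together with~\eqref{eq:UGS} and~\eqref{eq:f-Lip} gives $\norm{\zeta}\le C\norm{\Delta}$, where $C\ge1$ depends only on $b$. If $C\norm{\Delta}<1$, the solution therefore exists on all of $[0,t]$, and $\tilde x:=x+\zeta$ is as required.

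Now set $\delta_k:=\eps(2C)^{-k-1}$ and consider a $(b,\delta)$-chain. We construct trajectories $y_n$ for the input $u$ with $y_n(t_n)=x_n$ and
\begin{align}\label{eq:Cauchy}
\norm{y_{n+1}(t)-y_n(t)}\le C^{n+1}\delta_n=\eps2^{-n-1}\qquad(t\in[0,t_{n+1}]),
\end{align}
starting from $y_0:=\phi(\cdot,x_0,u)$. Suppose $y_0,\dots,y_n$ have been found. Since $y_k=y$ on $[t_k,t_{k+1})$, summation of~\eqref{eq:Cauchy} yields $\norm{y_n-y}\le\eps$ on $[0,t_{n+1})$. In particular, $\norm{y_n(t_k)}\le b+1$ for $k\le n$. Also, $x_{n+1}=y_n(t_{n+1})+\Delta_n$. We apply $(*)$ to $y_n$ on the intervals $[t_k,t_{k+1}]$ for $k=n,\dots,0$ in turn. This is possible because the displacement at $t_{k+1}$ is at most $C^{n-k}\delta_n<1/C$, and it produces $y_{n+1}$. By~\eqref{eq:Cauchy} the states $y_n(0)$ converge to some $x$. Then $y_n(t)\to\phi(t,x,u)$ by~\eqref{eq:Lip-exp}, whence $\norm{\phi(t,x,u)-y(t)}\le\eps$ for all $t$.
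\smallskip

(b) If $\phi(t,\cdot,u)$ is affine, its linear part has norm at most $\ul\sigma(1)+2\ul\gamma(\norm{u}_p)$. So in both cases the maps $\phi(t,\cdot,u)$ with $t\ge0$ and $\norm{u}_p\le b$ have a common Lipschitz constant $C$. For a chain and $t\in[t_n,t_{n+1})$, the difference $y(t)-\phi(t,x_0,u)$ equals
\begin{align*}
\sum_{k=1}^n\Big(\phi(t-t_k,x_k,u(\cdot+t_k))-\phi(t-t_k,x_k-\Delta_{k-1},u(\cdot+t_k))\Big).
\end{align*}
It thus suffices to choose $\delta$ with $C\sum_k\delta_k\le\eps$.
\smallskip

(c) Given a chain, define $g(t_{k+1}+s):=\e^{As}\Delta_k$ and $\zeta(t_{k+1}+s):=(1-s)\e^{As}\Delta_k$ for $s\in[0,1)$ and $k\in\N_0$, and let $g$ and $\zeta$ vanish elsewhere. Then $\zeta$ has the same jumps as $y$, and between the jumps it is a mild solution of $\zeta'=A\zeta-g$. Hence $y-\zeta=\phi(\cdot,x_0,v)$ with
\begin{align*}
v:=u+g+f(y)-f(y-\zeta).
\end{align*}
By~\eqref{eq:UGS}, $y$ is bounded in terms of $b$. If all $\delta_k\le1$, both $\norm{\zeta}_\infty$ and $\norm{v-u}_p$ are therefore at most $C\sum_k\delta_k$ with $C$ depending only on $b$, and we conclude as in (b).
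\end{proof}

\subsection{Lyapunov atlases}

Let an input bound $\nu>0$ be given. When $p<\infty$, an input uses up its norm as time passes, and we record the remaining amount in an additional variable $q$. Accordingly, we define a space $Z$, a set $\W$ of inputs and a flow $\Phi$ as follows.
\begin{itemize}
\item If $p=\infty$, then $Z:=X$, $\W:=\{u\in\U:\norm{u}_\infty\le\nu\}$ and $\Phi:=\phi$.
\item If $p<\infty$, then $Z:=X\times\R$ with the maximum norm, $\W:=\U$ and
\begin{align*}
\Phi(t,(x,q),u):=\Big(\phi(t,x,u),\ q-\int_0^t\norm{u(s)}^p\d s\Big).
\end{align*}
\end{itemize}
In both cases $\W$ is closed under left shifts and concatenations. We write $|z|:=\norm{x}$ for $z=x$ or $z=(x,q)$. All conditions on $q$ are to be ignored if $p=\infty$. For $0<\rho<r$ we set
\begin{align*}
\Omega:=\{z\in Z:|z|>\rho\text{ and }0<q<\nu^p\},\qquad\Omega^r:=\{z\in\Omega:|z|\le r\}.
\end{align*}
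If a function $V$ is finite near $z$, its Dini derivative is
\begin{align*}
\dot V(z,u):=\limsup_{h\searrow0}\frac{V(\Phi(h,z,u))-V(z)}{h}.
\end{align*}

\begin{df}\label{df:atlas}
A \emph{Lyapunov atlas} of \emph{length} $\lambda$ with parameters $(\nu,\rho,r,R)$ is a family $(V_\alpha)_{\alpha<\lambda}$ of continuous functions $V_\alpha:\Omega\to[0,\infty]$ such that
\begin{itemize}
\item[(i)] $V_\alpha$ is locally Lipschitz on its \emph{patch} $O_\alpha:=\{z\in\Omega:V_\alpha(z)<\infty\}$;
\item[(ii)] $\Omega^r\subset\bigcup_{\alpha<\lambda}O_\alpha\subset\{z:|z|<R\}$;
\item[(iii)] $\dot V_\alpha(z,u)\le-1$ for all $z\in O_\alpha\setminus\bigcup_{\beta<\alpha}O_\beta$ and $u\in\W$.
\end{itemize}
An atlas of length one is \emph{bounded} iff $V_0$ is bounded on $\Omega^r$. We say that $\Sys$ \emph{has Lyapunov atlases} of a certain kind iff there are $\chi,\psi\in\K$ such that, for all $\nu>0$ and $r>\chi(\nu)$, there is an atlas of that kind with parameters $(\nu,\chi(\nu),r,\psi(r))$.
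\end{df}

The ball of radius $\rho$ has to be cut out. Indeed, under~\eqref{eq:UGS}, a continuous Lyapunov function on all of $X$ that decays at a rate given by a $\K$-function of $\norm{x}$ makes the undisturbed trajectories converge uniformly near $0$. This already fails for semigroups that are strongly but not exponentially stable.

\section{Lyapunov characterization of weak and strong input-to-state stability}\label{sect:3}

Our main result reads as follows.

\begin{thm}\label{thm:main}
Suppose $\Sys$ is a system with Lipschitz flow.
\begin{itemize}
\item[(i)] $\Sys$ is uniformly input-to-state stable if and only if it has bounded Lyapunov atlases of length one.
\item[(ii)] $\Sys$ is strongly input-to-state stable if and only if it has Lyapunov atlases of length one.
\item[(iii)] Suppose in addition that $\Sys$ has the shadowing property. Then $\Sys$ is weakly input-to-state stable if and only if it has Lyapunov atlases of countable length.
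\end{itemize}
The three conditions are sufficient also without the Lipschitz and shadowing assumptions.
\end{thm}

The necessity parts concern only uniformly globally stable systems. So for systems of the types (a), (b), (c) in Proposition~\ref{prop:shadow}, all three equivalences hold without further assumptions.

\subsection{Sufficiency}

Given an atlas and a point $z$ in one of its patches, let $\alpha(z)$ be the least $\alpha$ with $z\in O_\alpha$, and put $V(z):=V_{\alpha(z)}(z)$. The pair $(\alpha,V)$ decreases lexicographically along trajectories.

\begin{lm}\label{lm:descent}
Suppose $z$ lies in a patch of a Lyapunov atlas, $u\in\W$ and $z(t):=\Phi(t,z,u)$. Then $z(\cdot)$ leaves $\Omega$ in finite time. If $z(t)\in\Omega$ for all $t\in[0,\tau]$, then $z(\tau)$ lies in a patch, and
\begin{align*}
\text{either}\quad\alpha(z(\tau))<\alpha(z),\qquad\text{or}\quad\alpha(z(\tau))=\alpha(z)\ \text{ and }\ V(z(\tau))\le V(z)-\tau.
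\end{align*}
\end{lm}

\begin{proof}
Let $z(t)\in\Omega$ for all $t\in I$, where $I=[0,\tau]$ or $I=\R_0^+$. Let $\beta$ be the least index such that $z(t_0)\in O_\beta$ for some $t_0\in I$. The function $g(t):=V_\beta(z(t))$ is continuous from $I$ to $[0,\infty]$. By the minimality of $\beta$, its upper right Dini derivative is at most $-1$ wherever $g$ is finite. Hence
\begin{align*}
g(t)\le g(t_0)-(t-t_0)
\end{align*}
on the maximal interval to the right of $t_0$ on which $g$ is finite. By continuity, this interval is all of $I\cap[t_0,\infty)$. Since $g\ge0$, the case $I=\R_0^+$ is impossible. In the other case we get $\alpha(z(\tau))=\beta\le\alpha(z)$, and if equality holds we can take $t_0=0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let $\Sys$ have Lyapunov atlases with functions $\chi,\psi$. Note that $\psi(r)>r$ by Definition~\ref{df:atlas}(ii). Consider data with
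\begin{align}\label{eq:data}
r>\chi(\nu),\qquad\norm{x}\le r,\qquad\norm{u}_p\le\nu/2,
\end{align}
and put $z:=x$ if $p=\infty$ and $z:=(x,(3\nu/4)^p)$ otherwise. The $q$-component of $\Phi(t,z,u)$ stays in $(0,\nu^p)$. So $\Phi(t,z,u)\in\Omega$ exactly when $\norm{\phi(t,x,u)}>\chi(\nu)$.
\smallskip

As a first step, we prove uniform global stability. If $\norm{\phi(t,x,u)}>r$, we apply Lemma~\ref{lm:descent} from the last time before $t$ at which the norm equals $r$, and we find that $\Phi(t,z,u)$ lies in a patch. Thus $\norm{\phi(t,x,u)}\le\psi(r)$ for all $t$. Letting $\nu$ and $r$ decrease as far as~\eqref{eq:data} allows, we obtain
\begin{align*}
\norm{\phi(t,x,u)}\le\psi\big(\max\{\norm{x},\chi(2\norm{u}_p)\}\big).
\end{align*}
This gives~\eqref{eq:UGS} with $\ul\sigma:=\psi$ and $\ul\gamma(s):=\psi(\chi(2s))$.
\smallskip

As a second step, we prove~\eqref{eq:AG-eps}. Under~\eqref{eq:data}, Lemma~\ref{lm:descent} provides a first time $\tau$ with $\norm{\phi(\tau,x,u)}\le\chi(\nu)$. By the first step,
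\begin{align}\label{eq:after-tau}
\norm{\phi(t,x,u)}\le\ul\sigma(\chi(\nu))+\ul\gamma(\norm{u}_p)\qquad(t\ge\tau).
\end{align}
If the atlas has length one, then $\tau=0$ or $\tau\le V_0(z)$. This bound does not depend on $u$, and for a bounded atlas it can be made independent of $x$, too.

Now let $\eps,r_0>0$ and $\norm{x}\le r_0$. Choose $\nu_0>0$ with $\ul\sigma(\chi(\nu_0))\le\eps$, set $\nu_j:=2^j\nu_0$, choose $m$ with $\nu_m\ge2r_0$, and set $r:=r_0+\chi(\nu_m)$. If $\norm{u}_p\le r_0$, we use~\eqref{eq:after-tau} with $\nu=\nu_j$, where $j\le m$ is the least index with $\norm{u}_p\le\nu_j/2$. Then $j=0$ or $\nu_j<4\norm{u}_p$. If $\norm{u}_p>r_0$, we use~\eqref{eq:UGS} and $\norm{x}\le\norm{u}_p$. In either case~\eqref{eq:AG-eps} follows with
\begin{align*}
\ol\gamma(s):=\ul\sigma(\chi(4s))+\ul\sigma(s)+\ul\gamma(s).
\end{align*}
Only $m+1$ atlases are involved, and they depend only on $\eps$ and $r_0$. So the above bounds on $\tau$ give the uniformity required in (i) and (ii).
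\end{proof}

\subsection{Necessity}\label{sect:necessity}

Let $\Sys$ have a Lipschitz flow and be weakly, strongly or uniformly input-to-state stable with functions $\ul\sigma,\ul\gamma,\ol\gamma$. We define
\begin{align*}
\chi(\nu):=\ol\gamma(3\nu)+2\nu\qquad\text{and}\qquad\psi(r):=\ul\sigma(2r)+\ul\gamma(2r)+2r,
\end{align*}
and we fix $\nu>0$, $\rho:=\chi(\nu)$, $r>\rho$ and $R:=\psi(r)$. Since $r>2\nu$, we have
\begin{align}\label{eq:margin}
\norm{\phi(t,x,v)}\le R-4\nu\qquad(t\ge0,\ \norm{x}\le r+\nu,\ \norm{v}_p\le3\nu).
\end{align}
Let $L$ be the constant in~\eqref{eq:Lip-exp} for $b=R+\nu+1$, and set
\begin{align*}
\kappa:=L+1,\qquad E:=\{z\in Z:|z|\ge R\text{ and }q\ge0\},\qquad d_S:=\min\{1,\dist(\cdot,S)\}.
\end{align*}
For a non-empty set $N\subset\Omega$ and $z\in\Omega$ we define
\begin{gather*}
K_N(z,u,\tau):=\int_0^\tau\kappa\e^{-\kappa t}d_N(\Phi(t,z,u))\d t+\e^{-\kappa\tau}d_E(\Phi(\tau,z,u)),\\
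W_N(z):=\inf_{u\in\W,\ \tau\ge0}K_N(z,u,\tau),\qquad V_N(z):=-\frac1\kappa\log W_N(z).
\end{gather*}
So $W_N(z)$ is small if some input keeps the state close to $N$, either for a long time or until it comes close to $E$. We will take for $N$ the set of points not yet covered by patches.

\begin{lm}\label{lm:patch}
The function $V_N:\Omega\to[0,\infty]$ is continuous, it is locally Lipschitz where it is finite, and it is infinite where $|z|\ge R$. If $z\in N$ and $V_N(z)<\infty$, then $\dot V_N(z,u)\le-1$ for all $u\in\W$.
\end{lm}

\begin{proof}
The choice $\tau=0$ shows that $0\le W_N\le d_E\le1$. So $W_N(z)=0$ for $|z|\ge R$. For $z,\tilde z\in\Omega^R$, $u\in\W$ and $S\in\{N,E\}$ we claim that
\begin{align*}
\big|d_S(\Phi(t,z,u))-d_S(\Phi(t,\tilde z,u))\big|\le L\e^{Lt}\norm{z-\tilde z}\qquad(t\ge0).
\end{align*}
This follows from~\eqref{eq:Lip-exp} and causality if $p=\infty$ or if $\int_0^t\norm{u(s)}^p\d s\le\nu^p+1$. In the remaining case both $q$-components are below $-1$, so that both values of $d_S$ equal $1$. Consequently, $W_N$ is Lipschitz on $\Omega^R$ with constant $(\kappa+1)L$, and the first three assertions follow.

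Now let $z\in N$ with $W_N(z)>0$, and let $u\in\W$. For small $h>0$ the point $z_h:=\Phi(h,z,u)$ lies in $\Omega$. Using $u$ up to time $h$ and an arbitrary input afterwards, we see that
\begin{align*}
W_N(z)\le\int_0^h\kappa\e^{-\kappa t}d_N(z_t)\d t+\e^{-\kappa h}W_N(z_h).
\end{align*}
The integral is $o(h)$ because $d_N(z)=0$. Taking logarithms gives $V_N(z_h)\le V_N(z)-h+o(h)$.
\end{proof}

The next lemma guarantees that a new patch can be added as long as $\Omega^r$ is not covered. It is the only place where shadowing is used.

\begin{lm}\label{lm:key}
Suppose $\Sys$ has the shadowing property. If $N\subset\Omega$ is non-empty and $W_N=0$ on $N$, then $N\cap\Omega^r=\emptyset$.
\end{lm}

\begin{proof}
Let $\delta$ be the sequence given by the shadowing property for $b:=R+\ul\sigma(R)+\ul\gamma(2\nu)$ and $\eps:=\nu$. We may assume that $\delta_k<\min\{1,\nu\}$ and, if $p<\infty$, that $\sum_k\delta_k\le\nu^p$. Assume there is a point $z_0\in N\cap\Omega^r$. We construct $z_k\in N\cap\Omega^R$, $u_k\in\W$ and $\tau_k\in[1,2]$ such that
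\begin{align}\label{eq:step}
\norm{z_{k+1}-\Phi(\tau_k,z_k,u_k)}\le\delta_k\qquad(k\in\N_0).
\end{align}
The components of $z_k$ will be denoted by $x_k$ and $q_k$, and $t_k:=\tau_0+\dots+\tau_{k-1}$.

Suppose we have arrived at $z_k$. Since $W_N(z_k)=0$, there are $u_k\in\W$ and $\tau\ge0$ with $K_N(z_k,u_k,\tau)<\e^{-2\kappa}\delta_k$. There are two cases.
\begin{itemize}
\item If $\tau\ge2$, then the integral over $[1,2]$ shows that~\eqref{eq:step} holds for some $\tau_k\in[1,2]$ and some $z_{k+1}\in N$.
\item If $\tau<2$, then the last term of $K_N$ shows that~\eqref{eq:step} holds for $\tau_k:=\tau$ and some $z_{k+1}\in E$.
\end{itemize}
If $p<\infty$, we have $q_{k+1}\ge0$ in both cases, and therefore
\begin{align}\label{eq:budget}
\sum_{j=0}^k\int_0^{\tau_j}\norm{u_j(s)}^p\d s\le\sum_{j=0}^k(q_j-q_{j+1}+\delta_j)\le2\nu^p\le(2\nu)^p.
\end{align}
Let $u$ be the concatenation of $u_0|_{[0,\tau_0)},\dots,u_k|_{[0,\tau_k)}$, continued by zero. Then $\norm{u}_p\le2\nu$, also for $p=\infty$. We extend $x_0,\dots,x_k$ to a $(b,\delta)$-chain with input $u$ by following the true trajectory from $x_k$ and sampling it at unit time steps. This chain is shadowed by a trajectory with $\norm{x}\le r+\nu$ and $\norm{v}_p\le3\nu$. By~\eqref{eq:margin}, the function $y$ of the chain is thus bounded by $R-3\nu$. Since $y(t_k+\tau_k)=\phi(\tau_k,x_k,u_k)$, we get $|z_{k+1}|\le R-2\nu$. So $z_{k+1}\notin E$, we are in the first case, and $z_{k+1}\in N\cap\Omega^R$. This completes the induction.

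By~\eqref{eq:budget}, or trivially if $p=\infty$, the concatenation of all the $u_k|_{[0,\tau_k)}$ has norm at most $2\nu$. Together with the $x_k$ and $t_k$ it forms a $(b,\delta)$-chain. Hence there is a pair $(x,v)$ with $\norm{v}_p\le3\nu$ and
\begin{align*}
\norm{\phi(t_k,x,v)}\ge\norm{x_k}-\nu>\rho-\nu=\ol\gamma(3\nu)+\nu\qquad(k\in\N_0).
\end{align*}
As $t_k\to\infty$, this contradicts~\eqref{eq:AG}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
We begin with (iii). Define by transfinite recursion
\begin{align*}
N_\alpha:=\Omega\setminus\bigcup_{\beta<\alpha}O_\beta,\qquad V_\alpha:=V_{N_\alpha},\qquad O_\alpha:=\{z\in\Omega:V_\alpha(z)<\infty\}.
\end{align*}
By Lemma~\ref{lm:patch}, the sets $O_\alpha$ are open and lie in $\{|z|<R\}$. In particular, no $N_\alpha$ is empty. The sets $\Omega\setminus N_\alpha$ are open and increase with $\alpha$. Each strict increase absorbs a new member of a countable base of $Z$, so there is a countable $\lambda$ with $N_{\lambda+1}=N_\lambda$. This means that $W_{N_\lambda}=0$ on $N_\lambda$. By Lemma~\ref{lm:key}, the patches $O_\alpha$ with $\alpha<\lambda$ cover $\Omega^r$, and by Lemma~\ref{lm:patch} the family $(V_\alpha)_{\alpha<\lambda}$ is a Lyapunov atlas.
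\smallskip

For (i) and (ii) we show that the first function $V_0=V_\Omega$ is enough. Let $z\in\Omega^r$ have the $X$-component $x$, and let $\ol\tau$ be a time for which~\eqref{eq:AG-eps} holds with $\eps=\nu$ and all inputs. Let $u\in\W$ and $t\ge0$. If $u|_{[0,t]}$ has norm at most $2\nu$, then causality and~\eqref{eq:margin} give $\norm{\phi(t,x,u)}\le R-\nu$, and for $t\ge\ol\tau$ we even have $\norm{\phi(t,x,u)}\le\rho-\nu$. Otherwise $p<\infty$, and the $q$-component of $\Phi(t,z,u)$ is at most $-\nu^p$. So with $\eta:=\min\{1,\nu\}$ for $p=\infty$ and $\eta:=\min\{1,\nu^p\}$ for $p<\infty$, we have
\begin{align*}
d_E(\Phi(t,z,u))\ge\eta\quad(t\ge0)\qquad\text{and}\qquad d_\Omega(\Phi(t,z,u))\ge\eta\quad(t\ge\ol\tau).
\end{align*}
It follows that $K_\Omega(z,u,\tau)\ge\eta\e^{-\kappa\ol\tau}$ for all $u$ and $\tau$, that is,
\begin{align*}
V_0(z)\le\ol\tau-\frac1\kappa\log\eta.
\end{align*}
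Thus $V_0$ is finite on $\Omega^r$ in the strong case and bounded on $\Omega^r$ in the uniform case. By Lemma~\ref{lm:patch}, it is an atlas of length one.
\end{proof}

\subsection{Atlases of balls}

For differential equations in Hilbert space, squared distances to points are the only functions one needs.

\begin{thm}\label{thm:balls}
Suppose $X$ is a Hilbert space, $p=\infty$, and $\Sys$ is given by $x'=f(x,u(t))$ with $f$ Lipschitz on bounded subsets of $X\times U$. Then $\Sys$ is weakly input-to-state stable if and only if there are $\chi,\psi\in\K$ with the following property. For all $\nu>0$ and $r>\chi(\nu)$ there are a countable ordinal $\lambda$, open balls $B_\alpha$ with centers $c_\alpha$, and numbers $m_\alpha>0$, for $\alpha<\lambda$, such that
\begin{align*}
\{x:\chi(\nu)<\norm{x}\le r\}\subset\bigcup_{\alpha<\lambda}B_\alpha\subset\{x:\norm{x}<\psi(r)\}
\end{align*}
and
\begin{align}\label{eq:inward}
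\scprd{x-c_\alpha,f(x,w)}\le-m_\alpha\qquad\Big(x\in B_\alpha\setminus\bigcup_{\beta<\alpha}B_\beta,\ \norm{x}>\chi(\nu),\ \norm{w}\le\nu\Big).
\end{align}
\end{thm}

\begin{proof}
Suppose first that such balls exist, and let $s_\alpha$ be their radii. Define
\begin{align*}
V_\alpha(x):=-\frac{s_\alpha^2}{2m_\alpha}\log\Big(1-\frac{\norm{x-c_\alpha}^2}{s_\alpha^2}\Big)\qquad(x\in\Omega\cap B_\alpha)
\end{align*}
and $V_\alpha:=\infty$ on the rest of $\Omega$. Then~\eqref{eq:inward} implies $\scprd{\nabla V_\alpha(x),f(x,w)}\le-1$. Since $\phi(h,x,u)=x+\int_0^hf(x,u(s))\d s+O(h^2)$, the $V_\alpha$ form an atlas, and Theorem~\ref{thm:main} applies.
\smallskip

Suppose now that $\Sys$ is weakly input-to-state stable. By Proposition~\ref{prop:shadow}(a) with $A=0$, we can use the notation and the results of Section~\ref{sect:necessity}. Call an open ball with center $c$ admissible for $N\subset\Omega$ if it lies in $\{\norm{x}<R\}$, meets $N$, and there is an $m>0$ such that $\scprd{x-c,f(x,w)}\le-m$ for all $x\in N$ in the ball and all $\norm{w}\le\nu$. Starting from $\Omega$, we remove admissible balls by transfinite recursion for as long as possible. By separability, this ends at a countable stage with a non-empty set $N$ that has no admissible ball. By Lemma~\ref{lm:key}, it remains to show that $W_N(y_0)=0$ for every $y_0\in N$.

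Fix $h\in(0,1)$. Given $y_n$, put $s_n:=(\dist(y_n,N)^2+h^2)^{1/2}$. If $\norm{y_n}+s_n>R$, we stop, and then $d_E(y_n)\le s_n$. Otherwise the ball of radius $s_n$ about $y_n$ lies in $\{\norm{x}<R\}$ and meets $N$. As it is not admissible, there are $x\in N$ and $\norm{w}\le\nu$ with
\begin{align*}
\norm{y_n-x}<s_n\qquad\text{and}\qquad\scprd{y_n-x,f(x,w)}<h.
\end{align*}
We apply the constant input $w$ for the time $h$ and call the new state $y_{n+1}$. By~\eqref{eq:UGS}, the whole construction takes place in a bounded set that does not depend on $h$. Hence $y_{n+1}=y_n+hf(y_n,w)+O(h^2)$. Expanding $\norm{y_{n+1}-x}^2$ and using the Lipschitz continuity of $f$, we obtain
\begin{align*}
s_{n+1}^2\le(1+Ch)s_n^2+Ch^2,\qquad s_0=h,
\end{align*}
with $C$ independent of $h$ and $n$. For fixed $t_*>0$ it follows that $s_n=O(\sqrt h)$ as long as $nh\le t_*$. Let $u$ be the piecewise constant input just constructed, continued by zero if the construction stops, and let $\tau$ be the minimum of $t_*$ and the stopping time. Then $d_N(\phi(t,y_0,u))=O(\sqrt h)$ on $[0,\tau]$, and so
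\begin{align*}
W_N(y_0)\le K_N(y_0,u,\tau)\le O(\sqrt h)+\e^{-\kappa t_*}.
\end{align*}
Letting $h\to0$ and then $t_*\to\infty$ finishes the proof.
\end{proof}

\section{Sharpness of the characterization}\label{sect:4}

\subsection{A counterexample to any countable bound on the length}

One might hope that finite families, or ordinary sequences, of Lyapunov functions are always enough. This fails even for dissipative bilinear systems.

\begin{thm}\label{thm:length}
Let $p\in(1,\infty]$ and let $\mu$ be a countable ordinal. There are a separable Hilbert space $X$, a group generator $A$ and a bounded linear map $J:U:=\ell^2\to L(X)$ such that the bilinear system
\begin{align}\label{eq:bilinear}
x'=Ax+J(u(t))x
\end{align}
is weakly input-to-state stable but does not have Lyapunov atlases of length at most $\mu$. The same holds for a semilinear system $x'=Ax+f(x)+Bu(t)$ with a group generator $A$, quadratic $f$ and bounded $B$. If $p=\infty$, then $(\e^{At})_{t\ge0}$ is exponentially stable in both cases.
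\end{thm}

By Proposition~\ref{prop:shadow}(a) and Theorem~\ref{thm:main}, these systems do have atlases of countable length, and for $\mu\ge1$ they are not strongly input-to-state stable.

We recall some terminology from~\cite{Ke95}. Let $S$ be the set of finite sequences in $\N$. We write $|s|$ for the length of $s\in S$ and $sn$ for $s$ followed by $n$. A tree is a non-empty set $T\subset S$ that is closed under taking initial segments. It is well-founded iff it has no infinite branch. The rank of a well-founded tree is the least value $F(\emptyset)$ among all ordinal-valued maps $F$ on $T$ with $F(sn)<F(s)$ whenever $sn\in T$. Every countable ordinal is the rank of some well-founded tree.

\begin{proof}
To each tree $T$ we assign a transport equation in which the input routes a wave packet along the edges of $T$. Let $H:=\ell^2(S)$ with basis $(\be_s)_{s\in S}$, and let $X:=L^2(\R,H)$. For $k\in\N_0$ set $l_k:=2$ if $p=\infty$ and $l_k:=2^{k+1}$ if $p<\infty$, and put
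\begin{align*}
a_{-1}:=-1,\qquad a_0:=0,\qquad a_{k+1}:=a_k+l_k+1,\qquad I_k:=[a_k,a_k+l_k).
\end{align*}
For $w\in\ell^2$ define $J_k(w)\in L(H)$ by
\begin{align*}
J_k(w)\be_s:=\sum_nw_n\be_{sn}\qquad\text{and}\qquad J_k(w)\be_{sn}:=-w_n\be_s\qquad(|s|=k),
\end{align*}
and let it vanish on the other basis vectors. This operator leaves the mutually orthogonal spaces $H_s:=\ol{\operatorname{span}}\{\be_s,\be_{s1},\be_{s2},\dots\}$ with $|s|=k$ invariant, and it is skew-adjoint with norm $\norm{w}$. Let $J(\xi,w):=J_k(w)$ for $\xi\in I_k$ and $J(\xi,w):=0$ outside these intervals, and let $J(w)$ be multiplication by $J(\cdot,w)$. Finally, let
\begin{align*}
D(\xi)\be_s:=\begin{cases}0&\text{if }s\in T\text{ and }a_{|s|-1}\le\xi<a_{|s|}+l_{|s|},\\ \be_s&\text{otherwise},\end{cases}
\end{align*}
and $A:=-\partial_\xi-D$. As a bounded perturbation of the generator of translations, $A$ generates a group. If $p=\infty$, each component is undamped on an interval of length at most $5$, so $\norm{\e^{At}}\le\e^{5-t}$ for $t\ge0$. We denote the resulting system~\eqref{eq:bilinear} by $\Sys_T$.
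\smallskip

As a first step, we show that $\Sys_T$ is weakly input-to-state stable if $T$ is well-founded. Fix $u\in\U$ and extend it by zero to negative times. Along the characteristic $\xi=\xi_0+t$, equation~\eqref{eq:bilinear} becomes
\begin{align*}
\frac{\mathrm{d}\zeta}{\mathrm{d}\xi}=\big(J(\xi,u(\xi-\xi_0))-D(\xi)\big)\zeta
\end{align*}
in $H$. Its forward propagators are contractions, so $\norm{\phi(t,x,u)}\le\norm{x}$. Fix $\xi_0$, and let $Y(\xi)$ be the set of initial values at the position $\xi$ for which the solution tends to $0$. This is a closed subspace of $H$. We make three observations.
\begin{itemize}
\item[(1)] If $|s|<k$, then $\be_s\in Y(a_k)$. Indeed, beyond $a_k$ this component is uncoupled and damped.
\item[(2)] If $|s|=k$ and $s\notin T$, then $\be_s\in Y(a_k)$. Indeed, the closed span of the basis vectors belonging to $s$ and its extensions is invariant beyond $a_k$, and $D$ is the identity on it.
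\item[(3)] If $|s|=k$ and $\be_{sn}\in Y(a_{k+1})$ for all $n$, then $\be_s\in Y(a_k)$. Indeed, the solution stays in $H_s$ on $[a_k,a_{k+1}]$, and $H_s\subset Y(a_{k+1})$ by the hypothesis and (1).
\end{itemize}
By (2) and (3), any $s$ with $\be_s\notin Y(a_{|s|})$ belongs to $T$ and has an extension $sn$ with the same property. Since $T$ has no infinite branch, there is no such $s$. Together with (1), this shows that $Y(a_k)$ contains $H^k:=\ol{\operatorname{span}}\{\be_s:|s|\le k\}$. As $H^k$ is invariant to the left of $a_k$, we get $H^k\subset Y(\xi_0)$ whenever $a_k\ge\xi_0$, and hence $Y(\xi_0)=H$. Dominated convergence with respect to $\xi_0$ now gives $\phi(t,x,u)\to0$ for every $x\in X$.
\smallskip

As a second step, we realize the edges of an arbitrary tree $T$ by trajectories. Choose $\theta\in C_c^\infty(0,1)$ with integral $\pi/2$, and for $r>0$ put
\begin{align*}
\theta_k(t):=\frac1{l_k-1}\,\theta\Big(\frac{t-1}{l_k-1}\Big),\qquad x_s:=r\,\mathbf{1}_{[a_{|s|}-1,\,a_{|s|}]}\,\be_s.
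\end{align*}
Let $sn\in T$ and $k:=|s|$, and apply the input $\theta_ke_n$ to the initial state $x_s$. The input vanishes outside the time interval $(1,l_k)$. During this interval the packet lies in $I_k$ and is rotated from $\be_s$ to $\be_{sn}$. It meets no damping up to the time $l_k+1$. So at that time the state is $x_{sn}$, and its norm has been $r$ throughout. Note that $\sup_k\norm{\theta_k}_\infty<\infty$ and, for $1<p<\infty$, that
\begin{align*}
\sum_k\norm{\theta_k}_p^p=\norm{\theta}_p^p\sum_k(l_k-1)^{1-p}<\infty.
\end{align*}

As a third step, we bound the length of the atlases from below. Let $T$ be well-founded of rank $\omega\cdot\mu$. If $p=\infty$, choose $\nu\ge\sup_k\norm{\theta_k}_\infty$ and set $z_s:=x_s$. If $p<\infty$, choose $\nu$ with $\nu^p>1+\sum_k\norm{\theta_k}_p^p$ and set $z_s:=(x_s,1+\sum_{k\ge|s|}\norm{\theta_k}_p^p)$. Consider any atlas with parameters $(\nu,\rho,r,R)$, and let $\lambda$ be its length. All $z_s$ lie in $\Omega^r$. By the second step, for $sn\in T$ there is a trajectory in $\Omega$ from $z_s$ to $z_{sn}$ with input in $\W$ and duration at least $1$. By Lemma~\ref{lm:descent}, the map
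\begin{align*}
F(s):=\omega\cdot\alpha(z_s)+\lfloor V(z_s)\rfloor
\end{align*}
therefore satisfies $F(sn)<F(s)$. Consequently $\omega\cdot\mu\le F(\emptyset)<\omega\cdot\lambda$, that is, $\lambda>\mu$.
\smallskip

As a last step, we pass to the semilinear system
\begin{align*}
y'=-y+u(t),\qquad x'=Ax+J(y)x
\end{align*}
on $\ell^2\times X$. Here $y\in\U$ and $\norm{y(t)}\le\e^{-t}\norm{y(0)}+\norm{u}_p$. By the first step, the system is weakly input-to-state stable. Starting from $(0,x_s)$, the input $(\theta_k+\theta_k')e_n$ produces $y=\theta_ke_n$. It thus leads to $(0,x_{sn})$ through states of norm at least $r$. The functions $\theta_k+\theta_k'$ have the same boundedness and summability properties as the $\theta_k$, so the third step applies again.
\end{proof}

\begin{rem}
The same systems obstruct other Lyapunov criteria as well. If $T$ has an infinite branch, the second step yields one input $u\in\U$ with $\norm{\phi(t,x_\emptyset,u)}=r$ for all $t\ge0$ and $r>0$. So $\Sys_T$ is weakly input-to-state stable exactly when $T$ is well-founded. The well-founded trees form a non-analytic subset of the Polish space of all trees (Section~27.A of~\cite{Ke95}). Hence, whatever Polish space of certificates $c$ one chooses, there is no Borel condition on $(T,c)$ that can be met exactly when $\Sys_T$ is weakly input-to-state stable.
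\end{rem}

\subsection{A counterexample without shadowing}

A Lipschitz flow alone is not enough for Theorem~\ref{thm:main}(iii).

\begin{ex}
Let $X:=\R$, $U:=\ell^2$, $p:=\infty$ and $g(w):=\big|1-\norm{w}\big|+\sum_nw_n^2/n$. Then $g>0$ everywhere, while $g(e_n)=1/n$. Consider $x'=f(x,u(t))$, where $f$ is odd in $x$ and
\begin{align*}
f(x,w):=-x\quad(0\le x\le1),\qquad f(x,w):=x-\lceil x\rceil-g(w)\quad(x>1).
\end{align*}
On $(k-1,k]$ with $k\ge2$, the equation reads $(k-x)'=(k-x)+g(u(t))$, so the solution reaches $k-1$ in finite time. Thus solutions exist for all $t\ge0$, and their modulus decreases to $0$. Since $f(x,w)-x$ is non-increasing in $x$, they are unique and satisfy $|\phi(t,x,u)-\phi(t,\tilde x,u)|\le\e^t|x-\tilde x|$. We therefore have a weakly input-to-state stable system with Lipschitz flow.

At an integer $k\ge2$, however, the constant input $e_n$ produces the initial speed $1/n$. So no function $V$ that is Lipschitz near $k$ satisfies $\dot V(k,u)\le-1$ for all $\norm{u}_\infty\le1$. Hence there is no atlas with $\nu=1$ and $r\ge\rho+2$. $\blacktriangleleft$
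\end{ex}

\section{Strong input-to-state stability and interconnections}\label{sect:5}

Uniform and weak input-to-state stability are both preserved by small-gain interconnections~\cite{Mi21}. The following example shows that strong input-to-state stability is not preserved even by a cascade, where the loop gain is zero. So atlases of length greater than one are needed as soon as one interconnects systems of length one.

\begin{ex}
Let $p:=\infty$, $U:=\ell^2$ and $De_n:=e_n/n$. Consider the systems
\begin{align*}
\Sys_1:\quad a'=-a,\quad y'=-y+a\,u(t)\qquad\text{and}\qquad\Sys_2:\quad x'=-Dx+\norm{y(t)}(y(t)-x).
\end{align*}
The first has the state $(a,y)\in\R\times\ell^2$ and the input $u$. The second has the state $x\in\ell^2$ and the input $y$. Since $a(t)=\e^{-t}a(0)$ and
\begin{align}\label{eq:y}
\norm{y(t)}\le\e^{-t}\norm{y(0)}+t\e^{-t}\big(a(0)^2+\norm{u}_\infty^2\big),
\end{align}
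the system $\Sys_1$ is uniformly input-to-state stable. With $G(t):=\int_0^t\norm{y(s)}\d s$, the solutions of $\Sys_2$ are
\begin{align}\label{eq:x}
x(t)=\e^{-G(t)}\e^{-Dt}x(0)+\int_0^tG'(s)\,\e^{G(s)-G(t)}\,\e^{-D(t-s)}y(s)\d s.
\end{align}
Hence $\norm{x(t)}\le\norm{\e^{-Dt}x(0)}+\norm{y}_\infty$, and $\Sys_2$ is strongly input-to-state stable.

Now feed the component $y$ of $\Sys_1$ into $\Sys_2$. The two estimates show that the cascade is uniformly globally stable. By~\eqref{eq:y} we have $y(t)\to0$, and restarting the estimate for $x$ at large times gives $x(t)\to0$. So the cascade is weakly input-to-state stable, and Theorem~\ref{thm:balls} applies to it.

For $\delta>0$, take the initial state $(a,y,x)=(1/\delta,0,0)$ and the constant inputs $\delta e_n$. Then $y(t)=t\e^{-t}e_n$ and $G\le1$, and~\eqref{eq:x} yields
\begin{align*}
\norm{x(t)}\ge c\,\e^{-t/n}\qquad(t\ge1),\qquad\text{where}\quad c:=\e^{-1}\int_0^1s^2\e^{-2s}\d s.
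\end{align*}
Assume the cascade were strongly input-to-state stable with gain $\ol\gamma$, and choose $\delta$ with $\ol\gamma(\delta)\le c/3$. Then~\eqref{eq:AG-eps} with $\eps=c/3$ would give a time $t\ge1$ such that $c\,\e^{-t/n}\le2c/3$ for all $n$. This is false for large $n$. $\blacktriangleleft$
\end{ex}

\end{document}
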